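# Minimax Regret and the Exact Noise Floor of Online Vertical Federated Learning with Denoised Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors on an industrial assembly line observe different features of the same products, and they can train a joint model online by exchanging feature embeddings. These embeddings cross a noisy link, and some error survives denoising. Wang et al. state a regret bound of $O(\sqrt T)+2TD\rho\beta$ for this setting, where $T$ is the horizon, $D$ the model dimension, $\rho$ the weight range and $\beta$ the gradient error. We replace it by

$$O\Big(\rho L\sqrt{KDT}+T\min\Big\{\lambda K^2\delta^2,\ \frac{D\rho\beta}{\sqrt{M+1}}\Big\}\Big).$$

Here $K$ is the number of sensors, $L$ and $\lambda$ are the Lipschitz and smoothness constants, $\delta$ is the embedding error, and $M$ is the number of rounds with clean embeddings. The first branch is quadratic in the noise and independent of the model size. It follows from the original assumptions whenever the feature models have an output bias. The bound holds for arbitrary local iteration counts, whereas the earlier statement fails when the counts vary. We prove a matching lower bound for $M=0$, and for every $M$ when there are at least three sensors with $\Omega(\log M)$ parameters each. Finally, for a fixed head and any given quantizer and denoiser, we determine the best achievable worst-case regret per round exactly. It is the value of a martingale coupling problem.

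**Index Terms:** Industrial Internet of Things, Vertical Federated Learning, Online Learning, Minimax Regret.

## I. Introduction

Devices in the Industrial Internet of Things (IIoT) produce more data than can conveniently be moved to a data center, and much of it is sensitive. Many of them can also train small models. Federated learning (FL) uses this capacity to keep raw measurements where they are taken.

On an assembly line, the data are split by feature, since each sensor measures a different aspect of the same product. This is the setting of vertical federated learning (VFL). Each sensor maps its measurements to an embedding, and a server combines the embeddings through a head model. Wang, Zhong, Liu, Liu and Zhang [1] proposed DAO-VFL for the case in which data arrive online, the server denoises the embeddings, and party $k$ performs $E_{t,k}$ local iterations in round $t$. With step size $\eta$ and coordinatewise gradient error $\beta_d$, their Theorem 1 states

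$$\mathrm{Reg}_T\le\frac{\|\Theta^{1}-\Theta^*\|^2}{2\eta E_{\min}}+\frac{\eta TD\beta_d^2}{E_{\min}}+\frac{\eta TE_{\max}L^2K}{E_{\min}}+2DT\rho(\eta\lambda E_{\max}L+\beta_d).\tag{1}$$

This bound raises three questions. First, its *noise floor*, the regret per round that remains as $T\to\infty$, is $2D\rho\beta_d$. Must the floor be linear in the noise and grow with the model? Second, DAO-VFL receives clean embeddings in some rounds. How much can such rounds achieve? Third, do unequal iteration counts have to cost anything?

We answer these questions with an algorithm called Consistent Online VFL (CO-VFL) and with lower bounds. The contributions are as follows.

1. **A smaller regret bound (Theorem 1).** With no clean rounds and no extra messages, the floor falls to $\frac12\lambda K^2\delta^2$. With $M$ clean rounds at random times, it is at most $6D\rho\beta/\sqrt{M+1}$. Neither bound depends on $E_{t,k}$.
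2. **A matching lower bound (Theorem 2).** The better of the two bounds is optimal up to an absolute constant, even with unlimited local computation. The proof couples the sensors' features so that they cannot signal to each other through their choice of model.
3. **The exact floor (Theorem 3).** For a given convex loss and link, we identify the optimal floor and a decentralized update that attains it.
4. **Separation from DAO-VFL.** Two explicit examples show that the floor of DAO-VFL is in fact linear in $\delta$, and that (1) is false for time-varying iteration counts.

Section II discusses earlier work, and Section III fixes the model. Section IV describes CO-VFL, and Section V gives its regret bounds and the lower bound. Section VI solves the optimization problem that determines the exact floor. Section VII concludes. The proofs of the theorems are in the appendices.

## II. Related Work

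### A. FL for Industrial Internet of Things

Industrial uses of FL are surveyed in [2]. Unequal device speed is a recurring difficulty. In horizontal FL, unequal iteration counts change the objective being minimized, and FedNova [3] corrects this by normalizing local updates. We borrow that normalization. Our first example in Section V is an online version of the same inconsistency.

### B. Vertical Federated Learning

Compressed-VFL [4] requires the embedding error to vanish during training. EF-VFL [5] avoids this requirement through error feedback on a fixed dataset. Beznosikov et al. [6] handle zero-mean noise on a fixed dataset through a saddle point formulation. In our setting, each sample appears once and the errors may be biased.

Evaluating the head gradient at the server's copy of the embeddings is not new. The private-label variant of EF-VFL does so, with essentially the same guarantee as the main algorithm of [5]. We show that for convex online learning this choice changes the order of the floor. The underlying inequality is the shifted-point inexact oracle of Devolder, Glineur and Nesterov [7].

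### C. Online Federated Learning

The closest results are [1] and its predecessor [8]. Both have a floor linear in the gradient error, and neither gives a lower bound. Optimal regret under compression has been studied for horizontally distributed losses [9]. For a single learner, Cesa-Bianchi, Shalev-Shwartz and Shamir [10] handle noisy data using several independent copies of a sample. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi [11] obtain quadratic dependence on gradient corruptions under strong convexity, which we do not assume.

Our upper bounds use online gradient descent [12] and the random sampling of label-efficient prediction [13]. The coupling in Theorem 2 perturbs the construction of jointly mixable elliptical laws [14]. The problem in Section VI is a team decision problem in the sense of Radner [15]. Its dual resembles vectorial martingale transport [16], except that each block is conditioned only on its own starting point. To our knowledge, the minimax rate and the exact floor are new.

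## III. System Model

There are $K$ sensors, indexed by $k=1,\dots,K$, and a server, indexed by $k=0$. Party $k$ holds $\theta_k\in\mathbb R^{D_k}$. Write $\Theta=(\theta_0,\dots,\theta_K)$, $D=\sum_kD_k$ and $\mathcal W=[-\rho,\rho]^D$.

Round $t$ brings $N$ samples. For sample $i$, sensor $k$ has the embedding map $h_k^{t,i}(\theta_k)=h_k(\theta_k;x_k^{t,i})$, and we put $h_0^{t,i}(\theta_0)=\theta_0$. The label determines a loss $\ell^{t,i}$ of the embeddings, which all parties know, as in [1]. All these maps are differentiable. The loss of the round is

$$F_t(\Theta)=\frac1N\sum_{i=1}^N\ell^{t,i}\big(h_0^{t,i}(\theta_0),\dots,h_K^{t,i}(\theta_K)\big).$$

A round has four stages.

1. Each party commits to its block of $\Theta^t\in\mathcal W$.
2. The environment chooses the samples. Each sensor sees its own features and the labels.
3. Sensor $k$ uploads $h_k^{t,i}:=h_k^{t,i}(\theta_k^t)$. The link and the denoiser turn it into $\hat h_k^{t,i}$. The server broadcasts $\hat h^{t,i}=(\theta_0^t,\hat h_1^{t,i},\dots,\hat h_K^{t,i})$ without noise.
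4. In at most $M\le T$ rounds, the server may then declare the round *clean*. In that case it also obtains and broadcasts the exact embeddings $h^{t,i}$.

These are the messages of DAO-VFL, with the addition that clean embeddings are rebroadcast. DAO-VFL places its $M=T_{dl}$ clean rounds at the start.

A *protocol* is any way of carrying out stages 1 and 4 in which each party uses only its own observations and a shared random seed. Memory and computation are unrestricted. The environment chooses data and link errors knowing the past and $\Theta^t$, but not the seed. The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^TF_t(\Theta^t)-\min_{U\in\mathcal W}\sum_{t=1}^TF_t(U).$$

Throughout, $\delta$ denotes an upper bound on $\|\hat h_k^{t,i}-h_k^{t,i}\|$, and all norms are Euclidean.

## IV. Consistent Online Vertical Federated Learning

In DAO-VFL, party $k$ combines its own exact embedding with the denoised embeddings of the others. Its first local gradient is

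$$\hat G_k^t=\nabla_{\theta_k}\frac1N\sum_i\ell^{t,i}\big(\hat h_{-k}^{t,i},h_k^{t,i}(\theta_k)\big)\Big|_{\theta_k=\theta_k^t}.$$

Different parties therefore differentiate the loss at different points. The stacked vector $\hat G^t$ can push the model a long way along directions in which the loss is nearly flat. CO-VFL has two modes that prevent this. Mode C makes the parties consistent, and Mode R recalibrates them in clean rounds.

**Algorithm 1: CO-VFL**

1. Set $\Theta^1=0$.
2. For $t=1,\dots,T$:
   - exchange the embeddings;
   - each party $k$ forms a surrogate $\phi_k^t$, by (2) in Mode C or by (3) in Mode R;
   - each party $k$ takes any number $E_{t,k}\ge1$ of steps (4).

*1) Consistent Surrogates.* In Mode C, every party computes the same *multiplier* $g^{t,i}=\nabla\ell^{t,i}(\hat h^{t,i})$ and sets

$$\phi_k^t(\theta_k)=\frac1N\sum_i\big\langle g_k^{t,i},h_k^{t,i}(\theta_k)\big\rangle.\tag{2}$$

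Thus a sensor uses its denoised embedding in the multiplier, although it knows the exact one. No clean round is needed.

*2) Recalibrated Surrogates.* In Mode R, the server declares each round clean with probability $p=M/(2T)$, using independent coins, until its budget is spent. Let $W_t=1/p$ in a clean round and $W_t=0$ otherwise. Party $k$ sets

$$\phi_k^t(\theta_k)=\langle\tilde G_k^t,\theta_k\rangle,\qquad\tilde G^t=\hat G^t-W_t\big(\hat G^t-\nabla F_t(\Theta^t)\big).\tag{3}$$

The exact gradient is needed only in clean rounds, when each party can compute its block.

*3) Normalized Local Updating.* Let $\Pi$ be the projection onto $[-\rho,\rho]^{D_k}$. Starting from $\theta_k^{t,0}=\theta_k^t$, party $k$ computes

$$\theta_k^{t,\tau+1}=\Pi\Big(\theta_k^{t,\tau}-\frac{\eta}{E_{t,k}}\nabla\phi_k^t(\theta_k^{t,\tau})\Big),\qquad\theta_k^{t+1}=\theta_k^{t,E_{t,k}}.\tag{4}$$

**Remark 1.** The denoiser is a black box. Its errors need not be random, independent or centered.

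**Remark 2.** The counts $E_{t,k}$ may be chosen for latency alone. They need no coordination between parties.

## V. Regret Analysis

Let $f(\Theta)=\ell(h_0(\theta_0),\dots,h_K(\theta_K))$ be the loss of an arbitrary sample. The conditions on $f$ are imposed on all of $\mathbb R^D$.

**Assumption 1.** The function $f$ is convex.

**Assumption 2.** $\|\nabla_kf\|\le L$ for every $k$.

**Assumption 3.** $\nabla_kf$ is $\lambda$-Lipschitz in $\theta_k$ for every $k$.

**Assumption 4.** The models and the comparator lie in $\mathcal W$.

**Assumption 5.** $\|\hat G_k^t-\nabla_kF_t(\Theta^t)\|\le\beta\sqrt{D_k}$ for all $t$ and $k$.

These correspond to the five assumptions of [1]. Our algorithm enforces the fourth by projection. The fifth bounds the root-mean-square coordinate error, so the coordinatewise condition of [1] implies it with $\beta=\beta_d$. Mode C also needs the loss to behave well at perturbed embeddings.

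**Assumption 6.** Let $\tilde f(\Theta,v)=\ell(\theta_0,h_1(\theta_1)+v_1,\dots,h_K(\theta_K)+v_K)$.

- (a) $\tilde f$ is jointly convex, and $\|\nabla_{\theta_k}\tilde f\|\le L$ for every $k$.
- (b) For $k\ge1$, $\nabla_k\ell$ is $\lambda$-Lipschitz in the $k$th embedding.

Assumption 6 follows from Assumptions 1–3 whenever each feature model ends in a trainable bias, that is, $h_k=a_k(w_k;x_k)+b_k$ with $\theta_k=(w_k,b_k)$. Indeed, $\tilde f$ is then $f$ with $b_k$ replaced by $b_k+v_k$, and $\nabla_k\ell=\nabla_{b_k}f$.

Put $R_0=\rho L\sqrt{(K+1)DT}$.

**Theorem 1.** *Let the counts $E_{t,k}\ge1$ be arbitrary, and let $\eta=\rho\sqrt{D/T}/\bar L$, with $\bar L$ as below.*

*(a) Under Assumptions 4 and 6, Mode C with $\bar L=L\sqrt{K+1}$ satisfies, on every run,*

$$\mathrm{Reg}_T\le R_0+\frac{\lambda}{2N}\sum_{t,i}\Big(\sum_{k=1}^K\|\hat h_k^{t,i}-h_k^{t,i}\|\Big)^2\le R_0+\frac12\lambda K^2\delta^2T.$$

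*(b) Under Assumptions 1, 2, 4 and 5, Mode R with $\bar L=L\sqrt{K+1}+2\beta\sqrt{DT/(M+1)}$ satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le R_0+\frac{6TD\rho\beta}{\sqrt{M+1}}.$$

*Proof.* See Appendix A.

Running the mode with the smaller bound gives the rate in the abstract. The next theorem shows that this rate is optimal. Its condition on $\beta$ says that the gradient error exceeds neither the gradient bound nor the smoothness constant times the total embedding error.

**Theorem 2.** *Let $D_0=0$ and $D_k=d$ for $k\ge1$. Let $\rho,L,\lambda,\delta,\beta>0$ satisfy $\beta\sqrt d\le\min\{L,\lambda K\delta\}$. Suppose that either*

- *(i) $M=0$ and $K\ge2$; or*
- *(ii) $0\le M\le T$, $K\ge3$ and $d\ge7000\ln(M+2)$.*

*Then there is an environment with affine feature models, satisfying Assumptions 1–6 and with embedding error at most $\delta$, in which every protocol has*

$$\mathbb E\,\mathrm{Reg}_T\ge c_0\Big(R_0+T\min\Big\{\lambda K^2\delta^2,\ \frac{D\rho\beta}{\sqrt{M+1}}\Big\}\Big).$$

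*Here $c_0>0$ is an absolute constant. In case (i), the data are drawn in advance and the gradient error is at most $\beta$ in every coordinate. In case (ii), imposing that coordinatewise condition weakens the bound by at most a factor $O(\sqrt{\log(M+2)})$.*

*Proof.* See Appendix B.

The theorems answer the three questions of Section I.

First, regret $O(\sqrt T)$ needs only $\delta=O(T^{-1/4})$. The floor in (1) needs $\delta=O(T^{-1/2})$ when $\beta$ is proportional to $\delta$. For a uniform quantizer, this asymptotically halves the number of bits.

Second, any budget $M\to\infty$ gives sublinear regret at a fixed noise level. The timing matters. If the clean rounds come first, the environment can use zero losses in them and then apply case (i) to the remaining $T-M$ rounds.

Third, unequal iteration counts cost nothing, and additional local computation cannot improve the worst-case rate.

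**Validation Study.** Two exactly solvable examples show that the changes to DAO-VFL are needed. Let $\psi_{\lambda,r}(z)$ be the Huber function, equal to $\lambda z^2/2$ for $|z|\le r$ and to $\lambda r|z|-\lambda r^2/2$ otherwise. Both examples use $\psi=\psi_{1,2}$, $h_k(\theta_k)=\theta_k\in\mathbb R$, $\rho=1$, $\Theta^1=0$ and $\eta=T^{-1/2}$. Both satisfy the assumptions of [1].

*Varying counts.* Take one sensor, no noise and $F_t(\theta)=\psi(\theta-y_t)$. Let $(y_t,E_t)=(1,2)$ for odd $t$ and $(y_t,E_t)=(-1,1)$ for even $t$. The iterates of DAO-VFL stay in $[-1,1]$. With $q=1-\eta$, a pair of rounds maps $\theta$ to $q^3\theta+2q-1-q^3$. The fixed point is $(q^2+q-1)/(q^2+q+1)$, which tends to $1/3$, and the transient contributes $O(\sqrt T)$ to the loss. The average loss of a fixed $\theta$ over two rounds is $(1+\theta^2)/2$, so

$$\mathrm{Reg}_T/T\to1/18.$$

The right side of (1) is $O(\sqrt T)$ here. Hence (1) does not hold as stated.

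*Linear floor.* Take two sensors, $E_{t,k}=1$, $0<\delta\le1/2$ and

$$\ell=\psi(h_1+h_2)+\delta\,\psi(h_1-h_2),\qquad\hat h_1=h_1+\delta,\qquad\hat h_2=h_2-\delta.$$

The iterates of DAO-VFL have the form $(z,-z)$, with update $z\leftarrow z-2\eta\delta\,(z-(1-\delta)/2)$. The minimum loss is zero, so

$$\mathrm{Reg}_T/T\to\delta(1-\delta)^2/2.$$

On the same instance, Theorem 1(a) bounds the floor of CO-VFL by $2(1+\delta)\delta^2$.

## VI. Optimal Multiplier Decisions

DAO-VFL uses a sensor's exact embedding fully in its multiplier, and Mode C ignores it. We now find the best use of this private information for a given loss and link.

In this section the head is fixed ($D_0=0$) and $M=0$. Sample losses come from a family $\mathcal L$ of differentiable convex functions that are $L_h$-Lipschitz in each embedding. The link is described by its *cells*: the embeddings that can produce the output $\hat h$ form a nonempty product set

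$$B(\hat h)=B_1(\hat h_1)\times\dots\times B_K(\hat h_K).$$

We assume that the cells have uniformly bounded diameter. For an arbitrary error of size $\delta$, the factors are balls. For a deterministic quantizer followed by a fixed denoiser, the factors are preimages.

Let $\ell^*$ be the convex conjugate of $\ell$, and define

$$\mathrm{gap}_\ell(h,g)=\ell(h)+\ell^*(g)-\langle g,h\rangle\ge0.$$

After the broadcast, every sensor knows $\ell$ and the cell $B$, and sensor $k$ also knows $h_k$. A *rule* is a tuple of maps $g_k$ from $B_k$ to the ball of radius $L_h$. The sensors face the problem

$$\textbf{P1}:\qquad\Gamma(\ell,B)=\min_{g_1,\dots,g_K}\ \sup_{h\in B}\ \mathrm{gap}_\ell\big(h,(g_1(h_1),\dots,g_K(h_K))\big).$$

Let $\Gamma^*$ be the supremum of $\Gamma(\ell,B)$ over all $\ell\in\mathcal L$ and all cells.

**Theorem 3.**

*(a) The minimum in P1 is attained, and*

$$\Gamma(\ell,B)=\sup\big\{\mathbb E\,\ell(h)-\mathbb E\,\ell(u):\ h\in B,\ \ \mathbb E[u_k\mid h_k]=h_k\text{ for all }k\big\},\tag{5}$$

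*where the supremum is over finitely supported random pairs $(h,u)$.*

*(b) Under Assumptions 4 and 6(a), Mode C with multipliers from an agreed solution of P1 has $\mathrm{Reg}_T\le R_0+\Gamma^*T$ on every run.*

*(c) For all $\rho,\epsilon>0$ there is an environment with affine feature models, whose dimension and Lipschitz constant do not depend on $T$, in which every protocol has $\mathbb E\,\mathrm{Reg}_T\ge(\Gamma^*-\epsilon)T$ for all $T$.*

*Proof.* See Appendix C.

Thus $\Gamma^*$ is exactly the optimal floor in the worst case over feature models and data. We note three consequences.

*1) Denoising cannot lower the worst-case floor.* By (5), $\Gamma$ is monotone in $B$. Applying a fixed denoiser to each quantized embedding can only merge cells.

*2) The constant in Theorem 1(a) is exact.* Let $K\ge2$, $B_k=[-\delta,\delta]$ and $\ell(h)=\varphi(\sum_kh_k)$, where $\varphi$ is an even convex function plus a linear one. Finiteness of $\ell^*(g)$ forces $g_1=\dots=g_K$. On a product set, a rule with finite gap is therefore a single constant $a$. Its gap is $\varphi(z)+\varphi^*(a)-az$, where $z=\sum_kh_k$. Averaging over $z=\pm K\delta$ and using $\varphi^*(a)\ge-\varphi(0)$ gives the lower bound in

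$$\Gamma(\ell,B)=\tfrac12\big(\varphi(K\delta)+\varphi(-K\delta)\big)-\varphi(0),$$

and $a=\varphi'(0)$ attains it. For the logistic loss this value is $\ln\cosh(K\delta/2)$. For $\varphi=\psi_{\lambda,K\delta}$ it is $\frac12\lambda K^2\delta^2$.

*3) Curvature within a sensor is free.* By (5), $\Gamma$ is subadditive in $\ell$, and by Jensen's inequality it vanishes on separable losses. Adding separable convex terms, however sharply curved, never raises the optimal floor. The floor can therefore be arbitrarily smaller than the bound in Theorem 1(a).

## VII. Conclusion

We determined the minimax regret of online VFL with denoised embeddings, heterogeneous local iterations and a budget of clean rounds. The optimal floor is at most quadratic in the embedding error, and for a given loss and link it is given exactly by (5).

The lower bounds concern the message format of [1], in which sensors upload the embeddings of their committed models. They do not cover channel coding on the uplink. Their instances satisfy the convexity requirement of Assumption 6 directly, without a free output bias. Theorems 2(ii) and 3(c) also use an environment that sees the committed model. We leave open the rate with clean rounds for two sensors, for $d\ll\log M$, and for data fixed in advance.

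## Appendix A: Proof of Theorem 1

**Lemma 1.** *Suppose that each $\phi_k^t$ is convex and $L_{t,k}$-Lipschitz. Then for every $U=(u_0,\dots,u_K)\in\mathcal W$,*

$$\sum_{t,k}\big(\phi_k^t(\theta_k^t)-\phi_k^t(u_k)\big)\le\frac{D\rho^2}{2\eta}+\frac\eta2\sum_{t,k}L_{t,k}^2.$$

*Proof.* Fix $t$ and $k$. Write $E=E_{t,k}$, $\eta'=\eta/E$ and $d_\tau=\|\theta_k^{t,\tau}-u_k\|$. Convexity and nonexpansiveness of the projection give

$$\phi_k^t(\theta_k^{t,\tau})-\phi_k^t(u_k)\le\frac{d_\tau^2-d_{\tau+1}^2}{2\eta'}+\frac{\eta'}2L_{t,k}^2.$$

Each step has length at most $\eta'L_{t,k}$, so $\phi_k^t(\theta_k^t)-\phi_k^t(\theta_k^{t,\tau})\le\tau\eta'L_{t,k}^2$. Adding the two inequalities and averaging over $\tau=0,\dots,E-1$ gives

$$\phi_k^t(\theta_k^t)-\phi_k^t(u_k)\le\frac{d_0^2-d_E^2}{2\eta}+\frac\eta2L_{t,k}^2.$$

Sum over $t$ and $k$, and use $\|U\|^2\le D\rho^2$. ∎

**Lemma 2.** *Under Assumptions 4 and 6(a), run (2) and (4) with any multipliers of finite gap and the step size of Theorem 1(a). Then*

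$$\mathrm{Reg}_T\le R_0+\frac1N\sum_{t,i}\mathrm{gap}_{\ell^{t,i}}(h^{t,i},g^{t,i}).$$

*Proof.* Fix a sample and a multiplier $g$ with $\ell^*(g)<\infty$. A change of variables gives

$$\inf_{\theta_0,v}\Big[\tilde f(\Theta,v)-\langle g_0,\theta_0\rangle-\sum_{k\ge1}\langle g_k,v_k\rangle\Big]=\sum_{k\ge1}\langle g_k,h_k(\theta_k)\rangle-\ell^*(g).$$

The left side is a finite partial minimum of a jointly convex function, so it is convex in $(\theta_1,\dots,\theta_K)$. It is also an infimum of functions that are $L$-Lipschitz in each $\theta_k$. Hence $\theta_k\mapsto\langle g_k,h_k(\theta_k)\rangle$ is convex and $L$-Lipschitz for $k\ge1$. For $k=0$ this map is linear, and $\|g_0\|\le L$ because $\ell$ is $L$-Lipschitz in $\theta_0$ and $\ell^*(g)<\infty$. So Lemma 1 applies with $L_{t,k}=L$, and its right side equals $R_0$.

Let $h(U)$ be the embeddings of the comparator. The Fenchel–Young inequality $\ell(h(U))\ge\langle g,h(U)\rangle-\ell^*(g)$ gives

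$$\ell(h)-\ell(h(U))\le\langle g,h-h(U)\rangle+\mathrm{gap}_\ell(h,g).$$

Average over the samples and sum over the rounds. ∎

**Proof of part (a).** For $g=\nabla\ell(\hat h)$ and $e=h-\hat h$, the gap equals

$$\mathcal B(e)=\ell(\hat h+e)-\ell(\hat h)-\langle\nabla\ell(\hat h),e\rangle.$$

The function $\mathcal B$ is convex. By Assumption 6(b), $\mathcal B(e')\le\lambda\|e'\|^2/2$ whenever $e'$ is supported on one sensor's block. Since $e_0=0$, the vector $e$ is a convex combination of such vectors, each of norm $\sum_k\|e_k\|$. Thus $\mathcal B(e)\le\frac\lambda2(\sum_k\|e_k\|)^2$, and Lemma 2 applies. ∎

**Proof of part (b).** Put $S=TD\rho\beta/\sqrt{M+1}$ and $\Delta_t=\hat G^t-\nabla F_t(\Theta^t)$, so that $\|\Delta_t\|\le\beta\sqrt D$. Let $A_t$ indicate that fewer than $M$ clean rounds precede round $t$.

Condition on everything before the coin of round $t$, including $\Delta_t$. Then $W_t$ has mean $A_t$, and both $1-W_t$ and $A_t-W_t$ have second moment at most $4T/(M+1)$. In particular, $\xi_t=(A_t-W_t)\Delta_t$ is a martingale difference sequence.

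For a comparator $U$ that is optimal in hindsight, convexity gives

$$\mathrm{Reg}_T\le\sum_t\langle\tilde G^t,\Theta^t-U\rangle-\sum_t(1-A_t)\langle\Delta_t,\Theta^t-U\rangle-\sum_t\langle\xi_t,\Theta^t-U\rangle.$$

We bound the expectations of the three terms.

For the first, $\tilde G^t=\nabla F_t(\Theta^t)+(1-W_t)\Delta_t$, so Minkowski's inequality gives $\mathbb E\|\tilde G^t\|^2\le\bar L^2$. By Lemma 1, the expectation is at most $\rho\bar L\sqrt{DT}=R_0+2S$.

For the second, Cantelli's inequality gives, for $M\ge1$,

$$\Pr(A_t=0)\le\Pr\big(\mathrm{Bin}(T,p)\ge M\big)\le\frac2{M+2}\le\frac1{\sqrt{M+1}}.$$

The last bound also holds for $M=0$. Since $\|\Theta^t-U\|\le2\rho\sqrt D$, this term contributes at most $2S$.

For the third, $\mathbb E\langle\xi_t,\Theta^t\rangle=0$, and

$$\mathbb E\Big\langle\sum_t\xi_t,U\Big\rangle\le\rho\sqrt D\Big(\sum_t\mathbb E\|\xi_t\|^2\Big)^{1/2}\le2S.$$

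The total is at most $R_0+6S$. ∎

## Appendix B: Proof of Theorem 2

Every batch consists of $N$ copies of one sample. It suffices to prove the two terms of the bound separately and take the harder environment.

For the first term, use the standard random linear instance. Let $\ell=\sum_kh_k$ and $h_k=\langle x_k^t,\theta_k\rangle$, with an exact link. The coordinates of $x_k^t$ are independent and uniform on $\{\pm L/\sqrt d\}$. Every protocol has expected loss zero. By Khintchine's inequality, the best comparator has expected total loss at most $-\rho D(L/\sqrt d)\sqrt{T/3}=-\rho L\sqrt{KDT/3}$.

### 1) A common template

The second term uses integers $K_0,n$ and a number $\gamma>0$, chosen below. Set

$$m=\lfloor d/n\rfloor,\qquad r=K_0\delta,\qquad\chi=\min\Big\{\frac{\beta\sqrt d}{\lambda K\delta},\ \frac{r}{2\gamma K_0\rho\sqrt m}\Big\},\qquad s=\chi K_0\rho\sqrt m.$$

Then $\chi\le1$, $\lambda r\chi\le\beta\sqrt d\le L$ and $s\gamma\le r/2$.

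Choose $n$ disjoint groups of $m$ coordinates of each $\theta_k$. Let $z_k(\theta_k)\in\mathbb R^n$ list the group averages divided by $\rho$. On the feasible box, $z_k$ ranges over $[-1,1]^n$.

The loss is $\ell=\psi(\sum_kh_k)$ with $\psi=\psi_{\lambda,r}$. Each embedding will be a constant plus $(s/K_0)\langle x,z_k(\theta_k)\rangle$ with $\|x\|\le1$. Its gradient has norm at most $\chi$, and its coordinates are at most $\chi/\sqrt m$ in absolute value. Since $|\psi'|\le\lambda r$ and $\psi'$ is $\lambda$-Lipschitz, Assumptions 1–3 and 6 hold.

In both constructions, the arguments of $\psi'$ in the exact and noisy gradients differ by at most $r$. The gradient error thus has norm at most $\lambda r\chi\le\beta\sqrt d$, which is Assumption 5. Each of its coordinates is at most $\beta\sqrt{d/m}$.

We will prove expected regret at least $\omega/2$ per round, where

$$\omega=\frac{\lambda rs\gamma}2=\min\Big\{\frac{K_0^2}{2K}\rho\beta\gamma\sqrt{md},\ \frac{\lambda K_0^2\delta^2}4\Big\}.\tag{6}$$

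### 2) Case (i)

Take $K_0=\lfloor K/2\rfloor$ and $n=\gamma=1$, so $m=d$. Draw independent fair signs $u,\sigma_1,\dots,\sigma_T$.

- One set of $K_0$ sensors has the constant embedding $\sigma_t\delta$, which the link maps to $0$.
- Another set of $K_0$ sensors has the embedding $-(s/K_0)\sigma_tu\,z_k(\theta_k)$, which the link transmits exactly.
- Any remaining sensor has embedding $0$, transmitted exactly.

The loss is $\psi(r-su\bar z^t)$, where $\bar z^t$ is the average of $z_k(\theta_k^t)$ over the second set. Everything that this set observes is a function of the seed and the products $\sigma_tu$, which are independent of $u$. By Jensen's inequality, the expected loss is at least $\psi(r)$. The comparator with $\bar z=u$ has loss $\psi(r-s)\le\psi(r)-\omega$. Together with (6), this proves case (i).

### 3) A coupling lemma

In case (i), one clean round would reveal $u$. For case (ii), we hide the useful correlation under large random terms that cancel at the comparator.

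**Lemma 3.** *Let $n\ge12$ and $\gamma^2\le1/512$. Let $w_1,w_2,w_3\in\mathbb R^n$ satisfy $\frac34n\le\|w_c\|^2\le\frac94n$. There are random vectors $x_1,x_2,x_3$, each uniform on the unit sphere, a fair sign $\sigma$, and a variable $X\ge0$ such that:*

- *(a) $\sum_c\langle x_c,w_c\rangle=-\gamma\sigma X$, with $\mathbb EX\ge3/4$ and $\mathbb EX^2=1$;*
- *(b) $\sigma$ is independent of $x_2$, and $\sigma$ is independent of $x_3$;*
- *(c) $\mathbb E\big(\mathbb E[\sigma\mid x_1]\big)^2\le2\gamma^2$.*

*Proof.* The three numbers $\sqrt{\|w_1\|^2-\gamma^2n}$, $\|w_2\|$ and $\|w_3\|$ lie in $[\frac34\sqrt n,\frac32\sqrt n]$, so they satisfy the triangle inequalities. Choose vectors $a_1',a_2,a_3$ of these lengths in the span of the basis vectors $e_1,e_2$, with sum zero. Put $a_1=a_1'-\gamma\sqrt n\,e_3$. Then $\|a_c\|=\|w_c\|$ for every $c$.

Draw $\xi$ uniformly from the unit sphere, and set $\sigma=\operatorname{sign}\xi_3$ and $X=\sqrt n|\xi_3|$. Using fresh randomness, draw $x_c$ from the uniform law on the sphere conditioned on $\langle x_c,w_c\rangle=\langle\xi,a_c\rangle$. By rotational invariance, each $x_c$ is uniform.

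The identity in (a) follows from $\sum_ca_c=-\gamma\sqrt n\,e_3$, and $\mathbb EX^2=1$ by symmetry. Writing a standard Gaussian vector as its norm times $\xi$ gives $\mathbb EX\ge\sqrt{2/\pi}>3/4$.

Reflecting $\xi_3$ changes $\sigma$ but preserves $\langle\xi,a_2\rangle$ and $\langle\xi,a_3\rangle$. This proves (b).

For (c), put $y=\langle\xi,a_1\rangle/\|a_1\|$ and $b=\gamma\sqrt n/\|a_1\|$, so $b^2\le4\gamma^2/3$. The conditional law of $\sigma$ given $x_1$ depends only on $y$. Given $y$,

$$\xi_3=-by+\sqrt{1-b^2}\sqrt{1-y^2}\,\zeta,$$

where $\zeta$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. The density of $\zeta$ is symmetric and at most $\sqrt{(n-2)/(2\pi)}\le\sqrt n/2$. Hence

$$\big|\mathbb E[\sigma\mid y]\big|\le\frac{\sqrt n\,b\,|y|}{\sqrt{1-b^2}\sqrt{1-y^2}}.$$

The variable $y^2/(1-y^2)$ is a ratio of independent chi-square variables with $1$ and $n-1$ degrees of freedom, so its mean is $1/(n-3)$. The quantity in (c) is therefore at most $\frac n{n-3}\cdot\frac{b^2}{1-b^2}\le2\gamma^2$. ∎

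### 4) Case (ii)

**The environment.** Take

$$K_0=\lfloor K/3\rfloor,\qquad n=\lceil7000\ln(M+2)\rceil,\qquad\gamma^2=\frac{n}{512(M+n)}.$$

Form three teams of $K_0$ sensors. Any other sensor has embedding $0$. Draw independent uniform vectors $u_1,u_2,u_3\in\{\pm1\}^n$. The comparator sets $z_k=u_c$ for each sensor $k$ in team $c$.

Let $\bar z_c^t$ be the average of $z_k(\theta_k^t)$ over team $c$, and put $w_c=u_c-\bar z_c^t$. Call round $t$ *good* if $|\langle u_c,\bar z_c^t\rangle|\le n/8$ for all three teams. In a good round, $\frac34n\le\|w_c\|^2\le\frac94n$, and the environment draws $(x_1^t,x_2^t,x_3^t,\sigma_t)$ from Lemma 3. In a bad round, it draws these four variables independently and uniformly.

Sensor $k$ in team $c$ receives the feature map

$$h_k(\theta_k)=\frac s{K_0}\big\langle x_c^t,\ z_k(\theta_k)-z_k(\theta_k^t)\big\rangle+\sigma_t\delta\,\mathbf 1\{c=3\}.$$

The uploaded embeddings are $0$ or $\sigma_t\delta$, and the link always outputs $0$. An ordinary broadcast therefore reveals nothing, and a clean round reveals only $\sigma_t$. Whether a round is clean depends only on the seed and the signs revealed earlier.

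**Regret in one round.** The protocol's loss is always $\psi(r)=\lambda r^2/2$. The comparator's loss is $\psi(\sigma_tr+s\sum_c\langle x_c^t,w_c\rangle)$.

In a good round, use $\psi(z)\le\lambda z^2/2$, Lemma 3(a) and $s\gamma\le r/2$. The comparator's conditional expected loss is at most

$$\frac\lambda2\mathbb E(r-s\gamma X)^2\le\frac\lambda2\Big(r^2-\frac32rs\gamma+s^2\gamma^2\Big)\le\psi(r)-\omega.$$

In a bad round, $\mathbb E|\langle x_c^t,w_c\rangle|\le\|w_c\|/\sqrt n\le2$. Since $\psi$ is $\lambda r$-Lipschitz, the comparator's conditional expected loss is at most $\psi(r)+6\lambda rs=\psi(r)+12\omega/\gamma$.

If round $t$ is bad with probability $\pi_t$, its expected regret is thus at least

$$\omega(1-13\pi_t/\gamma).\tag{7}$$

**Bad rounds are rare.** If $z\in[-1,1]^n$ is independent of $u_c$, Hoeffding's inequality gives

$$\Pr\big(|\langle u_c,z\rangle|>n/8\big)\le2e^{-n/128}.\tag{8}$$

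Fix $c\in\{2,3\}$. Given the full past, the seed and the hidden vectors, $(x_c^t,\sigma_t)$ is a uniform unit vector paired with an independent fair sign. The sequence of these pairs is therefore independent of $u_c$ and the seed. Together with the seed, it determines everything that team $c$ sees. So (8) applies to $\bar z_c^t$.

For team 1, let $\mathcal H_t$ consist of $u_1$, the seed, the vectors $x_1^1,\dots,x_1^{t-1}$, and the signs revealed before round $t$. It determines $\bar z_1^t$ and whether round $t$ is clean.

Given the full past, the seed and the hidden vectors, $x_1^t$ is uniform, and $\sigma_t$ has conditional mean $\mu(x_1^t)$ for a function with $\int\mu^2\le2\gamma^2$. This is Lemma 3(c) in a good round, and $\mu=0$ in a bad round. By Jensen's inequality, the same statements hold conditionally on $\mathcal H_t$ alone, with an averaged function $\mu_t$.

Let $P_0$ be the law of $\mathcal H_t$ when the revealed signs are replaced by independent fair coins. Under $P_0$, the vector $\bar z_1^t$ is independent of $u_1$. The true law has density

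$$\Lambda_t=\prod_{t'<t,\ t'\text{ clean}}\big(1+\sigma_{t'}\mu_{t'}(x_1^{t'})\big)$$

with respect to $P_0$. Under $P_0$, each factor has conditional second moment at most $1+2\gamma^2$. If $M_t\le M$ is the number of factors, then $\Lambda_t^2(1+2\gamma^2)^{-M_t}$ is a supermartingale. Hence

$$\mathbb E_0\Lambda_t^2\le e^{2\gamma^2M}\le e^{n/256}.$$

By the Cauchy–Schwarz inequality and (8),

$$\Pr\big(|\langle u_1,\bar z_1^t\rangle|>n/8\big)\le\sqrt{2e^{-n/128}e^{n/256}}=\sqrt2\,e^{-n/512}.$$

Adding the three teams gives

$$\pi_t\le6e^{-n/512}\le6(M+2)^{-13}\le\gamma/26,$$

where the last step uses $\gamma\ge(512(M+1))^{-1/2}$. By (7), $\mathbb E\,\mathrm{Reg}_T\ge T\omega/2$.

Finally, $K_0\ge K/5$, $m\ge d/(2n)$ and $n\le7000(M+1)$. Therefore

$$\gamma\sqrt{md}\ge\frac d{32\sqrt{M+n}}\ge\frac{d}{32\sqrt{7001(M+1)}},$$

and (6) gives the claimed bound. For the coordinatewise version, run the construction with $\beta/\sqrt{2n}$ in place of $\beta$. ∎

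## Appendix C: Proof of Theorem 3

**Part (a).** We use the following case of Fan's minimax theorem [17]. Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If a real function $\Psi$ on $\mathcal X\times\mathcal Y$ is affine in each argument and continuous in the first, then $\min_{\mathcal X}\sup_{\mathcal Y}\Psi=\sup_{\mathcal Y}\min_{\mathcal X}\Psi$.

Let $\mathcal X$ be the set of rules. It is a product of closed balls, so it is compact in the product topology. Let $\mathcal Y$ be the set of finitely supported laws $\pi$ of pairs $(h,u)$ with $h\in B$. Define

$$\Psi(g,\pi)=\mathbb E_\pi\Big[\ell(h)-\ell(u)+\sum_k\langle g_k(h_k),u_k-h_k\rangle\Big].$$

This depends on only finitely many values of $g$, so it is continuous in $g$. By the definition of $\ell^*$, $\sup_\pi\Psi(g,\pi)$ is the objective of P1. The minimum is therefore attained. With $\nu_k=\mathbb E_\pi[u_k-h_k\mid h_k]$, it equals

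$$\sup_\pi\Big(\mathbb E_\pi[\ell(h)-\ell(u)]-L_h\sum_k\mathbb E_\pi\|\nu_k\|\Big).$$

Restricting to laws with $\nu=0$ shows that this is at least the right side of (5). Conversely, for any $\pi$ the pair $(h,u-\nu)$ is feasible in (5), and $\ell(u-\nu)\le\ell(u)+L_h\sum_k\|\nu_k\|$. This gives the reverse inequality.

**Part (b).** The sensors agree in advance on a solution of P1 for each loss and cell. Sensor $k$ can evaluate $g_k(h_k)$ from its own observations, and every gap is at most $\Gamma^*$. Apply Lemma 2.

**Part (c).** By (a), there are a loss $\ell$, a cell $B(\hat h)$ and a pair $(h,u)$ feasible in (5) with

$$\mathbb E[\ell(h)-\ell(u)]\ge\Gamma^*-\epsilon/2.$$

Put $v=u-h$. Choose $J\ge2$ so large that $L_h\sum_k\sqrt{\mathbb E\|v_k\|^2/J}\le\epsilon/2$. Give each sensor $J-1$ parameters, and define the affine map

$$\alpha(\theta)=\big(\theta/\rho,\ 1-\langle\mathbf 1,\theta\rangle/\rho\big)\in\mathbb R^J.$$

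Its coordinates sum to one, so it never vanishes. The feasible points $c_j=\rho e_j$ for $j<J$ and $c_J=0$ satisfy $\alpha(c_j)=e_j$. Draw independent uniform indices $j_1,\dots,j_K\in\{1,\dots,J\}$, and use $(c_{j_1},\dots,c_{j_K})$ as the comparator.

In each round, draw a fresh copy of $(h,u)$. For each $k$, form a matrix $V_k$ with $J$ columns. Column $j_k$ is $v_k$, and the other columns are independent draws from the conditional law of $v_k$ given $h_k$. Put $q_k=\alpha(\theta_k^t)/\|\alpha(\theta_k^t)\|$. Every sample of the batch has loss $\ell$ and feature maps

$$\theta_k\longmapsto h_k+V_k(I-q_kq_k^\top)\alpha(\theta_k).$$

These maps are affine, and their Jacobians are bounded independently of $T$. So Assumption 6(a) holds with a constant $L$ that does not depend on $T$.

At the committed model, the embedding is $h\in B(\hat h)$. The link can therefore output the same $\hat h$ in every round, and the broadcasts carry no information.

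Given $h_k$, the columns of $V_k$ are independent, identically distributed and centered, whatever the hidden indices are. So the sequence of pairs $(h_k,V_k)$ over all rounds is independent of those indices. The vector $q_k$ is a function of the seed and the earlier pairs of sensor $k$. It follows that $q_k$ is independent of the current pair, and that $j_k$ is independent of $(q_k,V_k)$.

At the comparator, the embedding of sensor $k$ is $u_k-(q_k)_{j_k}V_kq_k$. Since $\|q_k\|=1$, the independence statements give

$$\mathbb E\big\|(q_k)_{j_k}V_kq_k\big\|^2=\frac1J\mathbb E\|V_kq_k\|^2=\frac1J\mathbb E\|v_k\|^2.$$

The comparator's expected loss is thus at most $\mathbb E\,\ell(u)+\epsilon/2$, while the protocol's expected loss is $\mathbb E\,\ell(h)$. Each round contributes at least $\Gamma^*-\epsilon$ to the expected regret. ∎
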